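# The Exact Sensitivity Floor for Worst-Group Selection in Performative Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When several strongly convex objectives react weakly to deployment, a performative Pareto stationary (PPS) point can be found at a linear rate. We ask whether one can also choose the PPS point whose multiplier rests on the worst-off objectives. Consider $m$ smooth losses that are $S$-Lipschitz in the data, an $\varepsilon$-sensitive environment, and a domain that gradient steps do not leave. Put $\kappa=\varepsilon S$ and fix $\gamma\in(0,1)$. A variant of multi-gradient descent reaches stationarity residual $(1+\gamma)\kappa$ in a number of deployments independent of $m$, even without convexity. We prove that residual $(1-\gamma)\kappa$ requires $2^{\Omega_\gamma(m)}$ deployments for every randomized algorithm, when the losses are $\mu$-strongly convex and "worst-off" is measured to tolerance $10^{-7}\gamma^3\kappa^2/\mu$. The bound holds for arbitrarily small $\varepsilon$, with condition number one, and with half of the objectives unaffected by deployment. Under weak feedback and bounded condition number, a $2^{O(m)}$ upper bound matches it up to a logarithmic localization cost. We also determine, up to constants, the floor for near-uniform reweighting rules and, at bounded condition number, the multiplier curvature needed to remove it.

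## 1 Introduction

A lender that serves several groups has one risk per group, and each risk changes when applicants respond to the scoring rule. Performative prediction (Perdomo et al., 2020) models this response by a distribution $D(\theta)$ that depends on the deployed model $\theta$. Anonymous (2026) extends the framework to $m$ objectives, under the name performative multi-objective optimization (PMOO). The target there is a **performative Pareto stationary** (PPS) point, at which some convex combination of the gradients vanishes in the environment that the point induces.

That work gives two kinds of guarantee. For nonconvex losses, multi-gradient descent (MGD) reaches a residual of order $\kappa=\varepsilon S$, where $\varepsilon$ is the sensitivity of $D$ and $S$ is the Lipschitz constant of the losses in the data (their Theorem 3.4). This *sensitivity floor* disappears if one objective is non-performative (their Corollary 3.5). It also disappears under strong convexity and weak feedback, where any prescribed weight vector selects a PPS point at a linear rate (their Theorem C.1).

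A PPS point can be a poor compromise, since a stable point of any single objective qualifies. Prescribing weights does not prescribe outcomes either. The natural improvement is to select by outcomes, for instance by asking for a **worst-group stable** point

$$\theta^\star\in\arg\min_{u\in\Theta}\ \max_{i\in[m]}\ \mathbb E_{Z\sim D(\theta^\star)}[\ell_i(u;Z)].$$

For convex losses without feedback, this is a convex program. We show that with feedback the floor returns, and we find its exact height. Earlier exponential lower bounds for stability need feedback beyond the contraction threshold (Anagnostides et al., 2026). Ours holds arbitrarily far below that threshold. Appendix A compares the results with prior work. Our contributions are:

- We add to the PPS residual a *slack* that measures how far the multiplier is from obeying a selection rule (Sec. 2).
- For smooth nonconvex losses, we reach residual $(1+\gamma)\kappa$ and any positive slack at a cost independent of $m$ and of the dimension (Sec. 3).
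- For the worst-group rule and $\mu$-strongly convex losses, we prove that residual $(1-\gamma)\kappa$ with slack $10^{-7}\gamma^3\kappa^2/\mu$ needs exponentially many deployments in $m$ (Sec. 4.1). This is the main result.
- Under strong convexity and weak feedback, we show that letting uniform weights vary by a fraction $\beta$ creates a floor of order $\beta\kappa$. At bounded condition number, multiplier curvature of order $m\kappa^2$ is what it takes to remove it (Sec. 4.2).

## 2 Problem Setup

Let $\Theta\subset\mathbb R^d$ be compact and convex, with diameter $R_\Theta$. Unmarked norms are Euclidean, on both models and data. Following Anonymous (2026), write

$$J_i(u;\theta)=\mathbb E_{Z\sim D(\theta)}[\ell_i(u;Z)],\qquad V_i(\theta)=J_i(\theta;\theta),\qquad g_i(\theta)=\nabla_1J_i(\theta;\theta).$$

Let $J$ and $V$ be the corresponding vectors, and let $G=[g_1,\dots,g_m]$. For $\lambda$ in the simplex $\Delta_m$, put $J_\lambda=\langle\lambda,J\rangle$.

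**Selection rules.** A *rule* is a nonempty closed convex set $\Lambda\subseteq\Delta_m$. It scores a loss vector $v$ by

$$W(v)=\max_{\lambda\in\Lambda}\langle\lambda,v\rangle .$$

A singleton gives fixed weights, and $\Lambda=\Delta_m$ gives the *worst-group rule*. We write $\omega\le2$ for the $\ell_1$-diameter of $\Lambda$, and $\Phi(\theta)=W(V(\theta))$.

**Definition 2.1** (Selected PPS point). A point $\theta$ is *$(r,\delta)$-PPS for $\Lambda$* if some $\lambda\in\Lambda$ satisfies

$$\|G(\theta)\lambda\|\le r,\qquad \Phi(\theta)-\langle\lambda,V(\theta)\rangle\le\delta. \tag{1}$$

We call $r$ the *residual* and $\delta$ the *slack*.

These are the approximate first-order conditions for minimizing $W(J(\cdot;\theta))$. Taking $\Lambda=\Delta_m$ and $\delta=\infty$ recovers the $r$-PPS points of Anonymous (2026).

**Deployments.** An algorithm knows $\Theta$, $\Lambda$, the losses and all constants, but not $D$. Deploying $\theta$ reveals the whole distribution $D(\theta)$. We count deployments and allow unlimited computation and randomness.

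**Why the exact floor is nontrivial.** A maximum of objectives can encode a fixed-point problem. Take

$$J_i(u;\theta)=\tfrac\mu2\|u\|^2+\langle a_i,u-T(\theta)\rangle, \tag{2}$$

where $T$ has small range. If the convex hull of the $a_i$ contains a centered ball of radius $r$, then a residual noticeably below $r$ forces $\theta\approx T(\theta)$. However, sensitivity requires each $\langle a_i,T(\cdot)\rangle$ to be $\kappa$-Lipschitz, which suggests taking $\|a_i\|\le\kappa$. With $2d$ such vectors along the axes, the radius is only $\kappa/\sqrt d$. Radius close to $\kappa$ takes exponentially many vectors, and then a $2^{\Omega(d)}$ bound is only polynomial in $m$.

We instead use $O(d)$ vectors of length about $\kappa\sqrt d$. We then build a hard map $T$ whose variation is spread so evenly over coordinates that no single objective sees more than $\kappa$ of it.

## 3 Level-Aware Multi-Gradient Descent and Nonconvex Analysis

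Algorithm 1 adds the loss levels to the dual subproblem of MGD. It is the linearization method for minimax problems (Pshenichnyi, 1994), run with one deployment per step.

**Algorithm 1** Level-aware MGD

**Require:** $\theta_0\in\Theta$, stepsize $\eta$, targets $r,\delta$

1. For $t=0,1,\dots$, deploy $\theta_t$ and compute
$$\lambda_t\in\arg\min_{\lambda\in\Lambda}\Big\{\tfrac\eta2\|G(\theta_t)\lambda\|^2-\langle\lambda,V(\theta_t)\rangle\Big\}.$$
2. If $(\theta_t,\lambda_t)$ satisfies (1), return $\theta_t$.
3. Otherwise set $\theta_{t+1}=\theta_t-\eta G(\theta_t)\lambda_t$.

**Assumption 3.1** (Lipschitz loss). *Each $\ell_i(u;z)$ is $S$-Lipschitz in $z$.*

**Assumption 3.2** (Joint smoothness). *Each $\nabla_u\ell_i(u;z)$ is $L$-Lipschitz in $u$ and in $z$.*

**Assumption 3.3** (Sensitivity). *$W_1(D(\theta),D(\theta'))\le\varepsilon\|\theta-\theta'\|$, where $W_1$ is the Wasserstein distance.*

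**Assumption 3.4** (Feasible steps). *$u-\eta\nabla_1J_\lambda(u;\theta)\in\Theta$ for all $u,\theta\in\Theta$, $\lambda\in\Delta_m$ and $\eta\in[0,1/L]$.*

The first three are the assumptions of Anonymous (2026), with common constants. The fourth is a frozen-environment version of their requirement that updates stay in $\Theta$. With $\kappa=\varepsilon S>0$, Kantorovich–Rubinstein duality gives

$$|J_i(u;\theta)-J_i(u;\theta')|\le\kappa\|\theta-\theta'\|,\qquad\|\nabla_1J_i(u;\theta)-\nabla_1J_i(u;\theta')\|\le\varepsilon L\|\theta-\theta'\|. \tag{3}$$

**Theorem 3.5** (Reaching the floor). *Suppose Assumptions 3.1–3.4 hold. Let $\Lambda$ be any rule, $\gamma\in(0,1]$, $\delta>0$ and $\mathcal E_0=\Phi(\theta_0)-\min_\Theta\Phi$. With $\eta=\min\{\gamma/(2L),\,\delta/\kappa^2\}$, Algorithm 1 returns a $((1+\gamma)\kappa,\delta)$-PPS point after at most*

$$1+\max\Big\{\frac{4L\mathcal E_0}{\gamma^2\kappa^2},\ \frac{2\mathcal E_0}{\gamma\delta}\Big\}$$

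*deployments.*

So the nonconvex guarantee for MGD extends to every selection rule. The next section asks whether convexity lowers the floor, as it does when any PPS point is acceptable.

## 4 Strongly Convex Analysis

**Assumption 4.1** (Strong convexity and weak feedback). *Each $\ell_i(\cdot;z)$ is $\mu$-strongly convex, with $\mu\le L$ and $\varepsilon L\le\mu/2$.*

Define the *retraining map* $B$ and the *stability gap* by

$$B(\theta)=\arg\min_{u\in\Theta}W(J(u;\theta)),\qquad \operatorname{gap}(\theta)=\Phi(\theta)-\min_{u\in\Theta}W(J(u;\theta)).$$

**Proposition 4.2** (Selected PPS points are stable points). *Under Assumptions 3.1–3.4 and 4.1, an $(r,\delta)$-PPS point has gap at most $\delta+r^2/(2\mu)$. A point with gap at most $\delta$ is $(\sqrt{2L\delta},\delta)$-PPS. The $(0,0)$-PPS points are the fixed points of $B$, and at least one exists.*

### 4.1 An exponential lower bound just below the floor

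**Theorem 4.3** (Lower bound). *For every $\gamma\in(0,1)$ there are $c_\gamma>0$ and $m_\gamma$ with the following property. Let $m\ge m_\gamma$, $\mu,S>0$ and $\varepsilon\in(0,1/2]$. There are $m$ losses on a ball of radius $\kappa\sqrt m/\mu$ in dimension $d\le m$, and a family of distribution maps, such that:*

(i) *Assumptions 3.1–3.4 and 4.1 hold with $L=\mu$. At least half of the losses do not depend on $z$, and $\mathcal E_0\le\kappa^2/\mu$ at $\theta_0=0$ for the worst-group rule.*

(ii) *Suppose a randomized algorithm returns, for each map in the family and with probability at least $1/2$, a point that is*

$$\big((1-\gamma)\kappa,\ 10^{-7}\gamma^3\kappa^2/\mu\big)\text{-PPS}$$

*for the worst-group rule. Then it makes more than $e^{c_\gamma m}$ deployments in the worst case.*

The instances have the form (2). Their PPS set is the polytope $\operatorname{conv}\{-a_i/\mu\}$, which is known before any deployment, and MGD with stepsize $1/\mu$ reaches it in one step. All of the difficulty is in selection. In particular, neither strong convexity nor non-performative objectives remove the floor.

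By Proposition 4.2, exponentially many deployments are also needed to reach stability gap $c\kappa^2/\mu$, for an absolute constant $c>0$. The exponential dependence on $m$ has the right order in every dimension.

**Theorem 4.4** (Upper bounds). *Suppose Assumptions 3.1–3.4 and 4.1 hold, and let $\Lambda$ be any rule. Let $\gamma,\zeta\in(0,1]$ and $\delta>0$. After $O(\log(2+\mu R_\Theta/\kappa))$ initial deployments:*

(i) *$O\big(L/(\mu\gamma^2)+\kappa^2/(\mu\gamma\delta)\big)$ further deployments find a $((1+\gamma)\kappa,\delta)$-PPS point.*

(ii) *$\big(CL/(\mu\zeta^2)\big)^{m+1}$ further deployments find a $(\zeta\kappa,\zeta\kappa^2/\mu)$-PPS point, where $C$ is absolute.*

**Corollary 4.5** (Phase transition at $\kappa$). *Fix $\gamma\in(0,1)$ and a bound on $L/\mu$. Consider the worst-group rule with slack $10^{-7}\gamma^3\kappa^2/\mu$, on instances that satisfy Assumptions 3.1–3.4 and 4.1 with $R_\Theta\le2\kappa\sqrt m/\mu$. As $m\to\infty$, the worst-case number of deployments is*

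$$O(\log m)\ \text{ for residual }(1+\gamma)\kappa,\qquad 2^{\Theta(m)}\ \text{ for residual }(1-\gamma)\kappa.$$

### 4.2 Milder rules and uniform multiplier curvature

One might avoid the lower bound by restricting the weights, or by requiring distinct gradients. For the first option, let $\beta\in(0,1]$ and put

$$\Lambda_\beta=\{\lambda\in\Delta_m:\ |\lambda_i-1/m|\le\beta/m\text{ for all }i\}.$$

This rule has $\omega\le2\beta$, and $\Lambda_1$ averages the worse half of the losses. For the second option, say that an instance has *multiplier curvature $\sigma$* if $\|G(\theta)x\|^2\ge\sigma\|x\|^2$ for all $\theta\in\Theta$ and $x\perp\mathbf 1$. This is Assumption 4.6 of Anonymous (2026).

**Theorem 4.6** (Retraining). *Suppose Assumptions 3.1–3.4 and 4.1 hold, and let $\theta_{t+1}=B(\theta_t)$.*

(i) *If $\omega>0$, the iterates are $(\tfrac32\omega\kappa,\ 3\omega^2\kappa^2/\mu)$-PPS after $O(\log(2+\mu R_\Theta/(\omega\kappa)))$ deployments.*

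(ii) *If the multiplier curvature is at least $36m(\kappa L/\mu)^2$, the $(0,0)$-PPS point $\theta^\star$ is unique, and $\|\theta_t-\theta^\star\|\le(\sqrt3/2)^tR_\Theta$.*

**Theorem 4.7** (Both conditions have the right order). *There are absolute constants $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, $\beta\in(0,1]$, $\mu,S>0$, $\varepsilon\in(0,1/2]$, and let $\Lambda\supseteq\Lambda_\beta$ be any rule. Finding a $(c\beta\kappa,\ c\beta^2\kappa^2/\mu)$-PPS point with probability at least $1/2$ requires more than $e^{cm}$ deployments in the worst case. This holds on instances that satisfy Assumptions 3.1–3.4 and 4.1 with $L=\mu$ and have multiplier curvature at least $cm\kappa^2$.*

The floor for $\Lambda_\beta$ therefore has order $\beta\kappa$. Within this family of rules, it vanishes only in the fixed-weight limit.

## 5 Conclusion

Under strong convexity and weak feedback, a PPS point with prescribed weights can be computed to any accuracy at a linear rate. Selection by outcomes behaves differently. For the worst-group rule at slack a small fixed multiple of $\kappa^2/\mu$, the cost jumps from at most logarithmic to exponential in $m$ as the residual crosses $\varepsilon S$. The floor that appears in the nonconvex analysis of MGD is thus a limit on all algorithms for this selection problem, even with perfectly conditioned losses.

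## References

I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, and J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

Anonymous. Performative multi-objective optimization. Submitted to ICLR 2027, 2026.

G. Farina and J. C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065, 2026.

M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5(4), 1989.

K. Jin, T. Xie, Y. Liu, and X. Zhang. Addressing polarization and unfairness in performative prediction. In *AAAI*, 2026.

W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10(4), 1964.

Q. Li and H.-T. Wai. Stochastic optimization schemes for performative prediction with nonconvex loss. In *NeurIPS*, 2024.

P. K. Lin and Y. Sternfeld. Convex sets with the Lipschitz fixed point property are compact. *Proceedings of the AMS*, 93(4), 1985.

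L. Peet-Pare, N. Hegde, and A. Fyshe. Long term fairness for minority groups via performative distributionally robust optimization. arXiv:2207.05777, 2022.

J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. In *ICML*, 2020.

B. N. Pshenichnyi. *The Linearization Method for Constrained Optimization*. Springer, 1994.

A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In *FOCS*, 2016.

## A Related Work

**Complexity of performative stability.** The closest lower bound is that of Anagnostides et al. (2026). They prove PPAD-hardness and a $2^{\Omega(d)}$ query bound for one objective when $\varepsilon L/\mu$ is slightly above one. Below one, the scalar Euclidean problem is solved by retraining (Perdomo et al., 2020). Farina & Perdomo (2026) find stable mixtures for a convex loss in $\tilde O(d\log(1/\delta))$ deployments, and derandomize them when $\varepsilon L/\mu\le1$. Their objective is a single expected loss, whereas ours is a maximum of expected losses. Theorem 4.3 shows that this difference makes a single stable model exponentially costly at arbitrarily small $\varepsilon L/\mu$.

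**Fairness under feedback.** Peet-Pare et al. (2022) study repeated distributionally robust optimization, and Jin et al. (2026) give an example where it oscillates. Perdomo et al. (2020) already showed that retraining can fail for nonsmooth strongly convex losses. These examples concern particular dynamics. Our bounds apply to every algorithm.

**Techniques.** The proof of Theorem 3.5 follows the descent arguments of Li & Wai (2024) and Anonymous (2026). Hiding a fixed point at the end of a long path is due to Hirsch et al. (1989), and routing the path through a code is due to Rubinstein (2016). Lin & Sternfeld (1985) construct related maps in infinite dimensions. Averaging with the identity to bring a Lipschitz constant near one is standard, and is also used by Anagnostides et al. (2026). Our codewords, and their combination by coordinatewise maximum, follow the superimposed codes of Kautz & Singleton (1964). The new step is to use this combination to approximate the identity by a map with uniformly small blockwise Lipschitz constants (Lemma C.2).

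## B Discussion

**Relation to the contraction theorems for MGD.** Theorems 4.5 and 4.7 of Anonymous (2026) impose a contraction condition under which the PPS point is unique. There is then nothing to select. Our instances have many PPS points and lie outside that condition. They do satisfy the hypotheses of the fixed-weight Theorem C.1 of that paper.

**Limitations.** The accuracies in the lower bounds shrink with $\varepsilon$, as Theorem 3.5 shows they must. The constants are not optimized, and $c_\gamma$ decays quickly as $\gamma\to0$. We identify the exact constant only for the residual under the worst-group rule. For the stability gap and for $\Lambda_\beta$, the floor is determined up to constant factors. The hard losses are quadratic in the model but nonlinear in the data, and the hard distribution maps are nonlinear.

## C Additional Preliminaries and Proofs

The auxiliary lemmas are in Section C.7. They do not depend on the theorems.

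### C.1 Proof of Theorem 3.5

*Proof.* Write $G=G(\theta_t)$, $V=V(\theta_t)$, $r_t=\|G\lambda_t\|$ and $\delta_t=\Phi(\theta_t)-\langle\lambda_t,V\rangle\ge0$. Optimality of $\lambda_t$ gives, for every $\nu\in\Lambda$,

$$\langle\nu,V-\eta G^\top G\lambda_t\rangle\le\langle\lambda_t,V\rangle-\eta r_t^2.$$

Smoothness and (3) give

$$\langle\nu,V(\theta_{t+1})\rangle\le\langle\nu,V-\eta G^\top G\lambda_t\rangle+\tfrac12L\eta^2r_t^2+\kappa\eta r_t.$$

Maximize over $\nu$ and use $L\eta\le\gamma/2$ to obtain

$$\Phi(\theta_t)-\Phi(\theta_{t+1})\ge\delta_t+\eta r_t\big((1-\gamma/4)r_t-\kappa\big).$$

If $r_t>(1+\gamma)\kappa$, the right side is at least $\gamma\eta\kappa^2/2$, because $(1-\gamma/4)(1+\gamma)\ge1+\gamma/2$. If $\delta_t>\delta$, it is at least $\delta-\eta\kappa^2/3\ge2\eta\kappa^2/3$, because $\tfrac34r^2-\kappa r\ge-\kappa^2/3$ for all $r$. So at most $2\mathcal E_0/(\gamma\eta\kappa^2)$ iterations fail the stopping test. ∎

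### C.2 Proof of Proposition 4.2

*Proof.* If $\lambda$ satisfies (1), strong convexity gives, for every $u$,

$$W(J(u;\theta))\ge J_\lambda(u;\theta)\ge\Phi(\theta)-\delta-r\|u-\theta\|+\tfrac\mu2\|u-\theta\|^2. \tag{4}$$

This proves the first claim. For the second, take a saddle pair $(u,\nu)$ at $\theta$, as in Lemma C.1. Then

$$\operatorname{gap}(\theta)=\big[\Phi(\theta)-J_\nu(\theta;\theta)\big]+\big[J_\nu(\theta;\theta)-J_\nu(u;\theta)\big].$$

The first bracket is the slack of $\nu$, which is nonnegative. The second is at least $\|G(\theta)\nu\|^2/(2L)$, by a gradient step of size $1/L$. Each is therefore at most the gap.

It follows that the $(0,0)$-PPS points are the points of zero gap, which are the fixed points of $B$. By (7), $B$ is continuous, so Brouwer's theorem gives a fixed point. ∎

### C.3 Proof of Theorem 4.3

*Proof.* **The instance.** Put $\xi=\gamma/5$ and take the block size $b$ from Lemma C.4. Fix a finite set $\mathcal N$ of unit vectors in $\mathbb R^b$ such that

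$$\max_{q\in\mathcal N}\langle q,y\rangle\ge(1-\xi)\|y\|\quad\text{for all }y\in\mathbb R^b.$$

Such a set spans $\mathbb R^b$, so $|\mathcal N|\ge b$. Let $n=\lfloor m/(2|\mathcal N|)\rfloor$ and $d=bn\le m$. Take $P$ and the random map $F$ from Lemma C.4.

For each block $j\in[n]$ and each $q\in\mathcal N$, form the vector that equals $\kappa\sqrt n\,q/(1+\xi)^2$ on block $j$ and zero elsewhere. This gives at most $m/2$ vectors. Pad the list with zero vectors to obtain $a_1,\dots,a_m$. Every $e\in\mathbb R^d$ has a block of norm at least $\|e\|/\sqrt n$, so

$$\max_i\langle a_i,e\rangle\ge\frac{1-\xi}{(1+\xi)^2}\kappa\|e\|\ge(1-3\xi)\kappa\|e\|. \tag{5}$$

Let $\Theta$ be the centered ball of radius $\kappa\sqrt m/\mu$, and put $h=\xi\kappa/\mu$. For $z\in\mathbb R^d$ define

$$\ell_i(u;z)=\frac\mu2\|u\|^2+\Big\langle a_i,\ u-hP\Big(\frac{(1+\xi)z}{\varepsilon h}\Big)\Big\rangle .$$

Let $D(\theta)$ be the point mass at $\frac{\varepsilon h}{1+\xi}F(\theta/h)$. Only $D$ depends on $F$, and a deployment is one evaluation of $F$. The objectives have the form (2) with $T(\theta)=hP(F(\theta/h))$, and $\|T(\theta)\|\le h$.

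**Part (i).** The map $D$ is $\varepsilon$-sensitive because $F$ is $(1+\xi)$-Lipschitz. Each $a_i$ is supported on one block, so the Lipschitz constant of $\ell_i$ in $z$ is at most

$$\frac{\kappa\sqrt n}{(1+\xi)^2}\cdot\frac{1+\xi}{\sqrt n}\cdot\frac{1+\xi}{\varepsilon}=S.$$

The gradient of $\ell_i$ is $\mu u+a_i$, which gives Assumptions 3.2 and 4.1 with $L=\mu$. Write $a_\lambda=\sum_i\lambda_ia_i$. A gradient step is a convex combination of $u$ and $-a_\lambda/\mu\in\Theta$, which gives Assumption 3.4.

The losses with $a_i=0$ do not depend on $z$. Finally, $\Phi\ge0$ by (5), and $\Phi(0)\le\kappa h\le\kappa^2/\mu$ because each block of $P$ has norm at most $1/\sqrt n$.

**Part (ii).** Let $(\theta,\lambda)$ satisfy (1) with $r=(1-5\xi)\kappa$, and put $e=\theta-T(\theta)$. Since $V_i(\theta)=\frac\mu2\|\theta\|^2+\langle a_i,e\rangle$, the slack condition and (5) give

$$\langle a_\lambda,e\rangle\ge(1-3\xi)\kappa\|e\|-\delta.$$

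Also $\mu\langle\theta,e\rangle\ge\mu\langle T(\theta),e\rangle\ge-\xi\kappa\|e\|$. As $G(\theta)\lambda=\mu\theta+a_\lambda$, we get

$$(1-5\xi)\kappa\|e\|\ge\langle G(\theta)\lambda,e\rangle\ge(1-4\xi)\kappa\|e\|-\delta.$$

Thus $\|e\|\le\delta/(\xi\kappa)$. For $x=\theta/h$ and $\delta=10^{-7}\gamma^3\kappa^2/\mu$, this says

$$\|x-P(F(x))\|\le\frac{\mu\delta}{\xi^2\kappa^2}=125\cdot10^{-7}\xi<\frac{\xi}{20000}.$$

By Lemma C.4, finding such an $x$ takes $e^{\Omega_\gamma(n)}$ evaluations, and $n=\Omega_\gamma(m)$. ∎

### C.4 Proof of Theorem 4.4 and Corollary 4.5

*Proof.* Let $\theta^\star$ be a $(0,0)$-PPS point with multiplier $\lambda^\star$, and put $h=5\kappa/\mu$. By Lemma C.1(iii), after $O(\log(2+\mu R_\Theta/\kappa))$ retraining steps both $\|\theta_{t+1}-\theta_t\|$ and $\|\theta_{t+1}-\theta^\star\|$ are at most $h$. Put $\bar\theta=\theta_{t+1}$.

**Part (i).** By Lemma C.1(ii), $\bar\theta$ is $(\tfrac52\kappa,10\kappa^2/\mu)$-PPS. By (3) and (4), every $u\in\Theta$ satisfies

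$$\Phi(u)\ge\Phi(\bar\theta)-\frac{10\kappa^2}\mu-\frac72\kappa\|u-\bar\theta\|+\frac\mu2\|u-\bar\theta\|^2\ge\Phi(\bar\theta)-\frac{17\kappa^2}\mu.$$

Now apply Theorem 3.5 from $\bar\theta$.

**Part (ii).** Deploy $\bar\theta$ and define a norm on $\mathbb R^m$ by

$$\|x\|_*=\|x\|_1+\frac{\|G(\bar\theta)x\|}{2Lh}.$$

Each $g_i$ is $2L$-Lipschitz. Hence $\|\lambda^\star\|_*\le2$, and $\|G(\theta^\star)x\|\le2Lh\|x\|_*$ for all $x$.

Put $\tau=\mu\zeta^2/(1280L)$. By the volume bound, $\{\lambda\in\Lambda:\|\lambda\|_*\le2\}$ has a $\tau$-net in this norm with at most $(1+4/\tau)^m$ points. For each net point $\lambda$, start from $\bar\theta$ and apply the update $\theta^+=\arg\min_uJ_\lambda(u;\theta)$ exactly $k=\lceil\log_2(320/\zeta^2)\rceil$ times. Then test whether

$$\|B(\theta)-\theta\|\le\zeta\kappa/(2\mu).$$

If the test succeeds, return $B(\theta)$, which has the required accuracy by Lemma C.1(ii). The total cost is at most $1+(k+1)(1+4/\tau)^m$.

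It remains to show that the test succeeds when $\|\lambda-\lambda^\star\|_*\le\tau$. Strong convexity and (3) give

$$\mu\|\theta^+-\theta^\star\|\le\|\nabla_1J_\lambda(\theta^\star;\theta)\|\le\tfrac\mu2\|\theta-\theta^\star\|+2Lh\tau.$$

After $k$ steps, $s=\|\theta-\theta^\star\|\le2^{-k}h+4Lh\tau/\mu\le\zeta^2\kappa/(32\mu)$. By (7), $\|B(\theta)-\theta^\star\|\le s/2+\sqrt{2\kappa s/\mu}$. Therefore $\|B(\theta)-\theta\|\le\frac32s+\zeta\kappa/(4\mu)\le\zeta\kappa/(2\mu)$.

The corollary follows from part (i), from part (ii) with $\zeta=\min\{1-\gamma,10^{-7}\gamma^3\}$, and from Theorem 4.3. ∎

### C.5 Proof of Theorem 4.6

*Proof.* For (i), Lemma C.1(iii) gives $\|\theta_{t+1}-\theta_t\|\le3\omega\kappa/\mu$ after the stated number of steps. Apply Lemma C.1(ii).

For (ii), let $\theta^\star$ be a $(0,0)$-PPS point with multiplier $\lambda^\star$. Then $(\theta^\star,\lambda^\star)$ is a saddle pair at $\theta^\star$. Let $(u,\nu)$ be a saddle pair at $\theta$, and put $x=\|u-\theta^\star\|$ and $s=\|\theta-\theta^\star\|$. Since $G(\theta^\star)\lambda^\star=0=\nabla_1J_\nu(u;\theta)$,

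$$\sqrt\sigma\,\|\nu-\lambda^\star\|\le\|G(\theta^\star)\nu\|\le Lx+\varepsilon Ls\le\tfrac32L\max\{x,s\}.$$

The bound on $\sigma$ gives $\kappa\|\nu-\lambda^\star\|_1\le\frac\mu4\max\{x,s\}$. Then (7) gives $x^2\le\frac34s\max\{x,s\}$, so $x\le\frac{\sqrt3}2s$. This proves convergence and rules out a second fixed point. ∎

### C.6 Proof of Theorem 4.7

*Proof.* Apply Lemma C.4 with $\xi=1$ and $n=\lfloor m/(2b)\rfloor$, so that $b$ is an absolute constant. Define $E:\mathbb R^{bn}\to\mathbb R^m$ by $Ey=(y,-y,0,\dots,0)/\sqrt2$. It is an isometry into $\mathbf 1^\perp$. With $\mathbf e_i$ the standard basis vectors, put

$$M=\frac{\kappa\sqrt n}4,\qquad a_i=M\Big(\mathbf e_i-\frac{\mathbf 1}m\Big),\qquad h=\frac{\beta\kappa n}{4\mu m}.$$

On the centered ball of radius $\kappa\sqrt m/\mu$ in $\mathbb R^m$, define

$$\ell_i(u;z)=\tfrac\mu2\|u\|^2+\big\langle a_i,\ u-hEP\big(2z/(\varepsilon h)\big)\big\rangle.$$

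Let $D(\theta)$ be the point mass at $\frac{\varepsilon h}2F(E^\top\theta/h)$.

Since $\langle a_i,Ey\rangle=M(Ey)_i$, the Lipschitz constant in $z$ is at most $M\cdot\frac2{\sqrt n}\cdot\frac2\varepsilon=S$. The other assumptions follow as in Section C.3. For $x\perp\mathbf 1$ we have $G(\theta)x=Mx$, so the multiplier curvature is $\kappa^2n/16$.

The objectives have the form (2) with $T(\theta)=hEP(F(E^\top\theta/h))$. Each coordinate of $T(\theta)$ has absolute value at most $h/\sqrt n$. Hence

$$\nu=\frac{\mathbf 1}m-\frac{\mu T(\theta)}M$$

lies in $\Lambda_\beta$, and $a_\nu=-\mu T(\theta)$.

Let $(\theta,\lambda)$ satisfy (1), and put $e=\theta-T(\theta)$. The slack condition gives $\langle a_\lambda,e\rangle\ge\langle a_\nu,e\rangle-\delta$. Therefore

$$r\|e\|\ge\langle\mu\theta+a_\lambda,e\rangle\ge\mu\|e\|^2-\delta.$$

For the stated $r$ and $\delta$ with $c\le1$, this gives $\|e\|\le2\sqrt c\,\beta\kappa/\mu$. So $x=E^\top\theta/h$ satisfies

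$$\|x-P(F(x))\|\le\|e\|/h\le8\sqrt c\,m/n.$$

The ratio $m/n$ is bounded, so the right side is at most $1/20000$ for a small absolute $c$. Lemma C.4 completes the proof, after decreasing $c$ if necessary. ∎

### C.7 Auxiliary Lemmas

By the minimax theorem, $(u,\nu)\mapsto J_\nu(u;\theta)$ has a saddle point on $\Theta\times\Lambda$ under Assumption 4.1. We call it a *saddle pair at $\theta$*. By Assumption 3.4, a minimizer over $\Theta$ has zero gradient. A saddle pair therefore satisfies

$$u=B(\theta),\qquad\nabla_1J_\nu(u;\theta)=0,\qquad J_\nu(u;\theta)=W(J(u;\theta)). \tag{6}$$

**Lemma C.1** (Retraining estimates). *Suppose Assumptions 3.1–3.4 and 4.1 hold.*

(i) *Let $(u,\nu)$ and $(u',\nu')$ be saddle pairs at $\theta$ and $\theta'$. With $x=\|u-u'\|$ and $s=\|\theta-\theta'\|$,*

$$\mu x^2\le\tfrac\mu2sx+\kappa s\|\nu-\nu'\|_1. \tag{7}$$

(ii) *If $\|B(\theta)-\theta\|\le s$, then $B(\theta)$ is $(\mu s/2,\ \omega\kappa s)$-PPS.*

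(iii) *Let $\theta_{t+1}=B(\theta_t)$ and let $\theta^\star$ be any fixed point of $B$. Both $\|\theta_{t+1}-\theta_t\|$ and $\|\theta_t-\theta^\star\|$ are at most $2\omega\kappa/\mu+(2/3)^tR_\Theta$.*

*Proof.* (i) Optimality of $\nu$ and $\nu'$, followed by (3), gives

$$0\le\langle\nu-\nu',J(u;\theta)-J(u';\theta')\rangle\le\langle\nu-\nu',J(u;\theta)-J(u';\theta)\rangle+\kappa s\|\nu-\nu'\|_1.$$

By (6) and strong convexity, $J_\nu(u;\theta)-J_\nu(u';\theta)\le-\mu x^2/2$. By (3) and (6), $\|\nabla_1J_{\nu'}(u';\theta)\|\le\mu s/2$, so $J_{\nu'}(u';\theta)-J_{\nu'}(u;\theta)\le\mu sx/2-\mu x^2/2$. Substituting these two bounds gives (7).

(ii) Let $(u,\nu)$ be a saddle pair at $\theta$. By (3) and (6), $\|G(u)\nu\|\le\mu s/2$. For every $\lambda\in\Lambda$,

$$\langle\lambda-\nu,V(u)\rangle\le\langle\lambda-\nu,V(u)-J(u;\theta)\rangle\le\omega\kappa s.$$

(iii) By (7), $x^2\le s(x/2+\omega\kappa/\mu)$. The AM–GM inequality gives $x\le\frac12(s+x/2+\omega\kappa/\mu)$, that is, $x\le\frac23(s+\omega\kappa/\mu)$. Iterate this bound. ∎

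From now on, $\mathbb R^{bn}$ is split into $n$ blocks of size $b$, and $P_j$ denotes block $j$ of a map $P$.

**Lemma C.2** (Spreading the identity over blocks). *Let $\tau\in(0,1/4]$, $b=\lceil2/\tau^2\rceil$ and $n\ge1$. There is a set $\mathcal C\subset\mathbb R^{bn}$ of $\lfloor e^{n\tau^4/4}\rfloor$ unit vectors with pairwise inner products in $[0,\tau^2]$, and a map $P:\mathbb R^{bn}\to\mathbb R^{bn}$, such that:*

(i) *Each $P_j$ has norm at most $1/\sqrt n$ and is $(1+2\tau)/\sqrt n$-Lipschitz.*

(ii) *$\|P(x)-x\|\le3\sqrt\tau$ for every $x\in X:=\operatorname{conv}\mathcal C$.*

*Proof.* **The code.** Encode a word $(c_1,\dots,c_n)\in[b]^n$ as $n^{-1/2}(\mathbf e_{c_1},\dots,\mathbf e_{c_n})$. The inner product of two encodings is the fraction of positions where the words agree. For independent uniform words its mean is $1/b\le\tau^2/2$. By Hoeffding's inequality, it exceeds $\tau^2$ with probability at most $e^{-n\tau^4/2}$. A union bound over pairs gives $\mathcal C$.

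**The map.** For $x\in X$ define

$$w_v(x)=(\langle x,v\rangle-\tau)_+,\qquad P(x)=\max_{v\in\mathcal C}\ w_v(x)\,v,$$

where the maximum is taken in each coordinate. Extend $P$ to $\mathbb R^{bn}$ by first projecting onto $X$. Projection is nonexpansive, so it suffices to work on $X$.

Write $x=\sum_vy_vv$ with $y$ a probability vector. Then $y_v\le\langle x,v\rangle\le y_v+\tau^2$, so

$$0\le y_v-w_v\le\min\{y_v,\tau\}. \tag{8}$$

Moreover, $w_v>0$ forces $y_v>\tau/2$. So $w(x)$ has at most $2/\tau$ nonzero entries.

**Part (i).** Coordinate $c$ of $P_j(x)$ is $n^{-1/2}$ times the largest $w_v(x)$ among words with letter $c$ in position $j$, or zero if there is no such word. For different $c$, these sets of words are disjoint. Hence

$$n\|P_j(x)\|^2\le\|w(x)\|^2\le1,\qquad n\|P_j(x)-P_j(x')\|^2\le\|w(x)-w(x')\|^2.$$

Let $I$ be the union of the supports of $w(x)$ and $w(x')$, so $|I|\le4/\tau$. The Gram matrix of $I$ has norm at most $1+|I|\tau^2\le1+4\tau$. Therefore

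$$\|w(x)-w(x')\|^2\le\sum_{v\in I}\langle x-x',v\rangle^2\le(1+2\tau)^2\|x-x'\|^2.$$

**Part (ii).** Put $\hat x=\sum_vw_vv$. By (8),

$$\|x-\hat x\|^2\le\sum_v(y_v-w_v)^2+\tau^2\le2\tau.$$

Nonnegative numbers $t_v$ with sum $\Sigma$ and maximum $M$ satisfy

$$(\Sigma-M)^2\le\Sigma^2-M\Sigma\le\sum_{v\ne v'}t_vt_{v'},$$

where the last sum is over ordered pairs. Applying this in every coordinate gives

$$\|\hat x-P(x)\|^2\le\sum_{v\ne v'}w_vw_{v'}\langle v,v'\rangle\le\tau^2.$$

Hence $\|x-P(x)\|\le\sqrt{2\tau}+\tau\le3\sqrt\tau$. ∎

Next we build a map that follows a path. Let $v_0,\dots,v_K$ be unit vectors with pairwise inner products in $[0,1/10]$. Let $p$ be the piecewise linear path with $p(j)=v_j$, held constant outside $[0,K]$. Let $\varrho(x)$ be the distance from $x$ to the path, and let $U_j$ be the closed $1/10$-neighborhood of the edge $[v_j,v_{j+1}]$. On $U_j$,

$$\langle x,v_j+v_{j+1}\rangle\ge\tfrac45,\qquad\langle x,v_l\rangle\le\tfrac15\quad\text{for }l\notin\{j,j+1\}. \tag{9}$$

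On the *tube* $\bigcup_jU_j$, define a position along the path by

$$t(x)=\frac{\sum_l l\,\alpha_l(x)}{\sum_l\alpha_l(x)},\qquad\alpha_l(x)=\big(\langle x,v_l\rangle-\tfrac15\big)_+.$$

By (9), only $\alpha_j$ and $\alpha_{j+1}$ can be nonzero on $U_j$, and their sum is at least $2/5$. So $t(x)\in[j,j+1]$ on $U_j$.

Let $\psi$ and $\phi$ interpolate the following values linearly.

| $\varrho$ | $0$ | $1/30$ | $2/30$ | $3/30$ |
|---|---|---|---|---|
| $\psi$ | $2$ | $2$ | $-2$ | $-2$ |
| $\phi$ | $1$ | $1$ | $1$ | $0$ |

Set $F_0(x)=v_0$ outside the tube. Inside it, set

$$F_0(x)=v_0+\phi(\varrho(x))\,\Big(p\big(t(x)+\psi(\varrho(x))\big)-v_0\Big).$$

**Lemma C.3** (Path map). *Let $K\ge3$. The map $F_0$ is $305$-Lipschitz and takes values in $\operatorname{conv}\{v_0,\dots,v_K\}$. If $x\notin U_{K-2}\cup U_{K-1}$, then $\|x-F_0(x)\|\ge1/30$.*

*Proof.* The claim about the values is immediate. On the convex set $U_j$, the function $t=j+\alpha_{j+1}/(\alpha_j+\alpha_{j+1})$ is $\frac52$-Lipschitz. The functions $\phi\circ\varrho$, $\psi\circ\varrho$ and $p$ have Lipschitz constants at most $30$, $120$ and $2$. So $F_0$ has constant at most $2\cdot30+2(\frac52+120)=305$ on $U_j$.

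The map equals $v_0$ wherever $\varrho\ge1/10$. Any segment splits into finitely many closed pieces, each lying in some $U_j$ or in $\{\varrho\ge1/10\}$. The Lipschitz bound is therefore global.

For the displacement, there are three cases.

1. Suppose $\varrho(x)\in[1/30,2/30]$ or $\varrho(x)\ge1/10$. Then $F_0(x)$ is on the path, so $\|x-F_0(x)\|\ge\varrho(x)\ge1/30$.

2. Suppose $\varrho(x)<1/30$, so that $x\in U_j$ for some $j\le K-3$. Then $F_0(x)\in[v_{j+2},v_{j+3}]$, and $\langle F_0(x),v_j+v_{j+1}\rangle\le1/5$. By (9), $\|x-F_0(x)\|\ge3/10$.

3. Suppose $2/30<\varrho(x)<1/10$ and $x\in U_j$. If $j=0$, then $F_0(x)=v_0$ and the argument of case 1 applies. If $j\ge1$, then $F_0(x)\in\operatorname{conv}\{v_0,\dots,v_{j-1}\}$ and the argument of case 2 applies. ∎

**Lemma C.4** (Hard maps with small blockwise variation). *For every $\xi\in(0,1]$ there are $b\in\mathbb N$ and $c>0$ such that the following holds for all large $n$. There are a fixed map $P$ and a random $(1+\xi)$-Lipschitz map $F$, both on $\mathbb R^{bn}$, such that:*

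(i) *Each $P_j$ has norm at most $1/\sqrt n$ and is $(1+\xi)/\sqrt n$-Lipschitz.*

(ii) *Any randomized algorithm that evaluates $F$ at most $e^{cn}$ times outputs a point with $\|x-P(F(x))\|\le\xi/20000$ with probability less than $1/2$.*

*Proof.* Take $\mathcal C$, $X$ and $P$ from Lemma C.2 with $\tau=(\xi/60000)^2$. This gives (i). Put $N=|\mathcal C|$, $Q=\lfloor\sqrt N/20\rfloor$ and $K=2Q+1$. Let $v_0,\dots,v_K$ be a uniformly random sequence of distinct elements of $\mathcal C$, with path map $F_0$. Writing $\bar x$ for the projection of $x$ onto $X$, define

$$F(x)=\Big(1-\frac\xi{305}\Big)\bar x+\frac\xi{305}F_0(\bar x).$$

This map is $(1+\xi)$-Lipschitz and takes values in $X$.

**Solutions lie at the end of the path.** Suppose $\bar x\notin U_{K-2}\cup U_{K-1}$. Since $F(x)\in X$, Lemma C.3 gives

$$\|x-F(x)\|\ge\|\bar x-F(x)\|=\frac{\xi}{305}\|\bar x-F_0(\bar x)\|\ge\frac{\xi}{9150}.$$

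By Lemma C.2(ii),

$$\|x-P(F(x))\|\ge\frac\xi{9150}-\frac\xi{20000}>\frac\xi{20000}. \tag{10}$$

**A query advances by at most two vertices.** Let $k\le K-3$, and suppose $\langle\bar x,v_l\rangle\le1/5$ for all $l>k$. By (9), $\bar x\notin U_j$ for $j>k$, so (10) holds.

We claim that $F(x)$ is unchanged if the path is cut at $v_{k+2}$. If $\bar x$ is outside the tube, both path maps equal $v_0$ there. Otherwise the nearest edge has index at most $k$, so both paths give the same $\varrho(\bar x)$. They also give the same $t(\bar x)\le k$, and they agree up to time $k+2$. This proves the claim.

**The end is not found.** Consider an algorithm with $Q-1$ evaluations, and count its output as a last query. Run a simulation in which query $q$ is answered using the path cut at $v_{2q}$. In the simulation, the query $x_q$ depends only on the algorithm's coins and on $v_0,\dots,v_{2q-2}$.

At most ten elements $v\in\mathcal C$ satisfy $\langle\bar x_q,v\rangle>1/5$, because each needs weight above $1/10$ in a convex representation of $\bar x_q$. Given the coins and $v_0,\dots,v_{2q-2}$, each later vertex is uniform on at least $N-K$ elements. So the probability that $\langle\bar x_q,v_l\rangle>1/5$ for some $q\le Q$ and some $l>2q-2$ is at most

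$$\frac{10QK}{N-K}\le\frac{60Q^2}N\le\frac3{20}.$$

Outside this event, apply the previous step with $k=2q-2\le K-3$. Every simulated answer equals the true answer, so by induction the real run equals the simulation. The output then satisfies (10). Since $Q-1\ge e^{cn}$ for $c=\tau^4/9$ and large $n$, part (ii) follows. ∎
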